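# On the complexity of the generalized Chvátal-Gomory closure in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the integer points of a polyhedron $P$ are known to lie in a set $S$, a Chvátal-Gomory (CG) cut can be strengthened by shifting its hyperplane to a point of $S$. Dash, Günlük and Lee proved that these cuts define a polyhedron when $S$ is the set of integer points in a rational polyhedron $R$. This closure lies between the integer hull and the CG closure, both of which can be computed in polynomial time in fixed dimension. We determine for which fixed sets $S$ the same holds for the strengthened closure. If the recession cone of $R$ has dimension at most one modulo its lineality space, the closure can be computed in polynomial time. For every other $S$, including $S=\mathbb Z^2_+$, the closure of a triangle can have exponentially many edges, and testing membership in it is coNP-complete.

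## 1 Introduction

Rounding the right-hand side of a valid inequality is the oldest general method for generating cutting planes, going back to Gomory [11] and Chvátal [4]. If $\alpha x\le\beta$ is valid for a polyhedron $P\subseteq\mathbb R^n$ and $\alpha$ is integral, then the *Chvátal-Gomory (CG) cut* $\alpha x\le\lfloor\beta\rfloor$ is valid for the integer hull $P_I$. The points satisfying all such cuts form the *CG closure* $P'$. For rational $P$, Schrijver [18] showed that $P'$ is a polyhedron, and Bockmayr and Eisenbrand [3] showed that it can be computed in polynomial time when $n$ is fixed.

One can round further if the integer points of $P$ are known to belong to a set $S\subseteq\mathbb Z^n$, for instance because the variables are nonnegative. The *$S$-CG cut* obtained from $\alpha x\le\beta$ is
$$\alpha x\le\lfloor\beta\rfloor_{S,\alpha}:=\max\{\alpha z:\ z\in S,\ \alpha z\le\beta\},$$
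and these cuts define the *$S$-CG closure* $P_S$. This strengthening was considered by Pokutta [17] and by Dunkel and Schulz [8], who proved polyhedrality for $S=\{0,1\}^n$. Dash, Günlük and Lee extended that result to arbitrary variable bounds [6], and then to every $S=R\cap\mathbb Z^n$ with $R$ a rational polyhedron and every rational polyhedron $P\subseteq\operatorname{conv}(S)$ [7]. In this setting,
$$P_I\subseteq P_S\subseteq P'.$$

In this paper, we ask whether the theorem of Bockmayr and Eisenbrand also survives the strengthening. There are reasons to expect so. In fixed dimension, both $P'$ and $P_I$ can be computed in polynomial time [3, 5, 12], and so can any single $S$-CG cut, as noted in [7]. However, the answer depends on $S$, through the number
$$\kappa(S):=\dim(\text{recession cone of }R)-\dim(\text{lineality space of }R).$$

**Theorem 1.1.** *Fix a nonempty set $S=R\cap\mathbb Z^n$, where $R$ is a rational polyhedron, and let $P$ range over the rational polyhedra contained in $\operatorname{conv}(S)$.*

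*(a) If $\kappa(S)\le1$, then an inequality description of $P_S$ can be computed in polynomial time.*

*(b) If $\kappa(S)\ge2$, then deciding whether a given rational point lies in $P_S$ is coNP-complete, and linear functions cannot be maximized over $P_S$ in polynomial time unless $\mathsf P=\mathsf{NP}$. Both statements hold even when $P$ is a triangle. Moreover, for every $k\ge2$ there is a triangle $P$ of encoding size $O(\log k)$ such that $P_S$ has at least $k$ edges.*

If $S$ is defined by variable bounds, then $\kappa(S)$ counts the variables with exactly one finite bound. Thus the closure remains tractable when the rounding exploits the nonnegativity of one variable, and becomes intractable with two.

We prove part (a) in Section 2 by viewing cuts as points of finitely many mixed-integer sets. Section 3 contains the main construction: a triangle whose $\mathbb Z^2_+$-CG closure records the remainders of one integer modulo exponentially many others. In Section 4, we transfer this triangle to every $S$ with $\kappa(S)\ge2$. In Section 5, we show that the membership problem is in coNP and complete the proof. Section 6 discusses variable bounds given in the input and mixed-integer sets.

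### 1.1 Related work

When $n$ is part of the input, membership in the CG closure is coNP-complete [9], and checking a single $\mathbb Z^n_+$-CG cut is already NP-hard [6]. Both problems are polynomially solvable in fixed dimension. The split closure of a polygon also has polynomial size, as shown by Basu, Conforti, Di Summa and Jiang [1]. See Bhardwaj and Narayanan [2] for recent extended formulations of split closures with few integer variables. We are not aware of an earlier hardness result or superpolynomial size bound for the $S$-CG closure in fixed dimension.

Nguyen and Pak [16] obtained hard problems in fixed dimension by adding quantifier alternations to integer programs. Our source of hardness is instead the quadratic congruence problem of Manders and Adleman [15]. We reach it through the folklore observation that the remainders of a fixed integer can follow a polynomial over a short range of moduli.

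Two of our proofs build on earlier ideas. Treating cuts as integer points of an auxiliary polyhedron, as in Section 2, is the approach of [3]. Shrinking multipliers by Diophantine approximation, as in Section 5, is the approach of [6, 7].

### 1.2 Formal definitions and basic facts

Throughout, $S$ is fixed, "size" means binary encoding size, and $P\subseteq\operatorname{conv}(S)$ is a rational polyhedron. We assume that $P$ is nonempty, as otherwise $P_S=\emptyset$. The closure $P_S$ is the set of points satisfying $\alpha x\le\lfloor\beta\rfloor_{S,\alpha}$ for all $\alpha\in\mathbb Q^n$ such that $\beta=\max\{\alpha y:y\in P\}$ is finite. Positive scaling does not change a cut, so this agrees with the definition in [7], which uses integral $\alpha$. We have $P_S\subseteq P$, and for $x\in P$,
$$x\notin P_S\iff\text{for some such }(\alpha,\beta),\text{ no }z\in S\text{ satisfies }\alpha x\le\alpha z\le\beta.\tag{1}$$
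We call such an $\alpha$ a *certificate* for $x$.

The set $\operatorname{conv}(S)$ is a rational polyhedron with the same recession cone as $R$. If integer vectors $r^1,\dots,r^h$ generate this cone, then there is a finite set $F\subseteq S$ with
$$S=F+\mathcal M,\qquad\mathcal M:=\mathbb Z_+r^1+\dots+\mathbb Z_+r^h\tag{2}$$
(see [19, Chapter 16]). If a rational $\alpha$ takes both signs on $\mathcal M$, then $\alpha(\mathcal M)$ is closed under negation, and so it is a cyclic group.

## 2 Integer points in a cylinder or a half-cylinder

In this section, we assume that $\kappa(S)\le1$. We use the following result on mixed-integer hulls.

**Theorem 2.1** ([14]; [13, Lemma 2 and Theorem 5]). *Fix $s$ and $t$. Given a rational polyhedron $Q\subseteq\mathbb R^s\times\mathbb R^t$, one can decide in polynomial time whether $Q\cap(\mathbb R^s\times\mathbb Z^t)$ is empty and, if it is not, compute finite sets $V,W$ such that its convex hull is $\operatorname{conv}(V)+\operatorname{cone}(W)$.*

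Our systems will contain strict inequalities, which the next lemma removes.

**Lemma 1.** *Fix $s$ and $t$, and let $\Sigma$ be a finite system of weak and strict rational linear inequalities in variables $(u,w)\in\mathbb R^s\times\mathbb Z^t$.*

*(i) One can compute in polynomial time a rational polyhedron $Q$ such that $Q\cap(\mathbb R^s\times\mathbb Z^t)$ is the topological closure of the set of rational solutions of $\Sigma$.*

*(ii) If $\Sigma$ is feasible, it has a rational solution whose size is polynomial in the largest size of one of its inequalities.*

*Proof.* Eliminate $u$ by the Fourier-Motzkin method. As $s$ is fixed, this takes polynomial time and increases the size of an inequality only polynomially. Scale the resulting inequalities to have integer data, and replace each strict inequality $cw<c_0$ by $cw\le c_0-1$. The integer solutions of the new system $\Sigma'$ are the vectors $w$ that extend to solutions of $\Sigma$.

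Let $Q$ be defined by $\Sigma'$ together with the weak versions of the inequalities in $\Sigma$. For integral $w$, the fiber of $Q$ over $w$ is the closure of the fiber of $\Sigma$, in which rational points are dense. This proves (i).

For (ii), take an integer solution $w$ of $\Sigma'$ of polynomial size [19, Corollary 17.1b]. Fix this $w$, and maximize a common slack $\varepsilon\le1$ in the strict inequalities of $\Sigma$. This linear program has an optimal solution of polynomial size, and $\varepsilon>0$ there. ∎

**Theorem 2.2.** *If $\kappa(S)\le1$, then $P_S$ can be computed in polynomial time.*

*Proof.* In (2), take as generators an integral basis of the lineality space, its negatives, and at most one further vector. If $\alpha$ does not vanish on the lineality space, then $\alpha(\mathcal M)$ is a cyclic group. Otherwise, $\alpha$ is nonzero on at most one generator. Hence, after positive scaling, $\alpha(\mathcal M)$ is one of the four sets $\{0\}$, $\mathbb Z_+$, $-\mathbb Z_+$, $\mathbb Z$.

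Let $J$ be one of these sets. Consider real variables $\alpha,\beta,\gamma$ and integer variables $y_1,\dots,y_h$ and $k_f$ for $f\in F$. Require that $\alpha r^j=y_j\in J$ for all $j$, and that $\alpha x\le\beta$ be valid for $P$. The latter condition is a linear system obtained from the generators of $P$, which can be listed in polynomial time because $n$ is fixed. For each $f\in F$, impose one of the following:

1. $\alpha f+k_f\le\gamma$ and $\alpha f+k_f+1>\beta$;
2. $\alpha f>\beta$, allowed only if $J\subseteq\mathbb Z_+$;
3. $\alpha f\le\gamma$, allowed only if $J\subseteq-\mathbb Z_+$.

This gives at most $4\cdot3^{|F|}$ systems, each in a fixed number of variables.

Each of the three conditions implies that $\alpha f+J$ misses the interval $(\gamma,\beta]$. So, for a rational solution of any of the systems, no $z\in S$ satisfies $\gamma<\alpha z\le\beta$. It follows that $\alpha x\le\gamma$ is valid for $P_S$.

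Conversely, take an $S$-CG cut $\alpha x\le\gamma:=\lfloor\beta\rfloor_{S,\alpha}$, scaled so that $J=\alpha(\mathcal M)$ is one of the four sets. If $\alpha f+J$ has both an element at most $\beta$ and an element greater than $\beta$, then condition 1 holds for some $k_f$. If all its elements exceed $\beta$, then condition 2 is allowed and holds. If none does, then condition 3 is allowed and holds. Thus every cut arises from one of the systems.

Apply Lemma 1(i) and Theorem 2.1 to each system, discarding the infeasible ones. The inequalities valid for $P_S$ form a closed convex cone. Therefore the $(\alpha,\gamma)$-part of each computed point or ray gives a valid inequality $\alpha x\le\gamma$. Every $S$-CG cut is a nonnegative combination of these inequalities, so they describe $P_S$. ∎

## 3 Integer points in a quadrant

We now consider $S=\mathbb Z^2_+$. It is convenient to change coordinates and to isolate the two properties of the quadrant that we need. For an integer $N\ge4$, let
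$$\omega:=\frac1{4N},\qquad G:=\frac{1+\omega}{\omega^2}=16N^2+4N.$$

**Definition 1.** The set $T$ of integer points in a rational polyhedron in $\mathbb R^2$ is an *$N$-frame* if

- (F1) $T$ contains $(0,-1)$ and every $z\in\mathbb Z^2$ with $1\le z_1\le N$ and $0\le z_2<G$;
- (F2) every $z\in T$ with $|z_2|\le|z_1|$ satisfies $1\le z_1\le N$.

For example, the preimage of $\mathbb Z^2_+$ under the unimodular transformation
$$z\mapsto(Gz_1-z_2-1,\ N-z_1)\tag{3}$$
is an $N$-frame.

In this section, $T$ is any $N$-frame, $B$ is an integer with $3\le B<N$, and $P=P(N,B)$ is the triangle with vertices
$$q=(0,-1),\qquad p=(B+1,\,1),\qquad v=(\omega^2,\omega).$$
We have $p,q\in T$, and $v=q+\omega^2(1,G)$ lies between $q$ and $(1,G-1)\in T$. Hence $P\subseteq\operatorname{conv}(T)$.

### 3.1 The closure of the triangle

Write $\pi_tz:=tz_2-z_1$. For $d\in\{1,\dots,B\}$, let
$$n_d:=\Big\lfloor\frac{N-1}{d}\Big\rfloor\ge1,\qquad t_d:=\frac{d-\omega^2}{1-\omega}.$$
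The value of $\pi_t$ at $(d,1)$ exceeds $\pi_tv$ exactly when $t>t_d$. Also,
$$0<n_d(t_d-d)=\frac{n_d(d-\omega)}{4N-1}<\frac14.\tag{4}$$

The idea is as follows. The points $(d,1),(2d,2),\dots$ prevent the inequality $\pi_dx\le\pi_dv$ from being rounded below zero. Since the origin is not in $T$, tilting the inequality slightly cuts off all of these points. Its hyperplane can then move to the next lattice line, which consists of the points $(1+kd,k)$. It stops at the last such point in $T$, where $k=n_d$.

**Lemma 2.** *For each $d\in\{1,\dots,B\}$, the following inequality is valid for $P_T$:*
$$t_dx_2-x_1\le n_d(t_d-d)-1.\tag{5}$$

*Proof.* By (4), we can take a rational $t=d+f$ with $t>t_d$ and $n_df<1$. Then $0<\pi_tv<f<1$, while $\pi_tq$ and $\pi_tp$ are negative. So $v$ maximizes $\pi_t$ over $P$.

Suppose that some $z\in T$ satisfies $n_df-1<\pi_tz\le\pi_tv$. Then $|tz_2-z_1|<1$, so $|z_1|>|z_2|-1$, and (F2) gives $1\le z_1\le N$. Since $tz_2>z_1-1\ge0$, we have $z_2\ge1$.

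Let $c:=z_1-dz_2\in\mathbb Z$, so that $\pi_tz=fz_2-c$. If $c\le0$, then $\pi_tz\ge f>\pi_tv$. If $c\ge1$, then $dz_2\le N-1$, so $z_2\le n_d$ and $\pi_tz\le n_df-1$. Both cases contradict the choice of $z$.

Hence $\pi_tx\le n_d(t-d)-1$ is valid for $P_T$. Letting $t$ decrease to $t_d$ gives (5). ∎

We next show that no other cuts matter in the region
$$X:=\Big\{x\in\mathbb R^2:\ \tfrac12+(B+1)|x_2|\le x_1\le1\Big\}.$$

**Lemma 3.** *If $x\in X$ satisfies (5) for all $d\in\{1,\dots,B\}$, then $x\in P_T$.*

*Proof.* We first check that $X\subseteq P$. The triangle $P$ meets the horizontal axis in the segment $1/G\le x_1\le(B+1)/2$, so it contains $(\frac12,0)$. It also contains $(1,\frac1{2B+1})$, which lies between $(\frac12,0)$ and $p$, and $(1,\frac2{B+1}-1)$, which lies between $q$ and $p$. As $B\ge3$, the convex hull of these three points contains $X$.

Now let $x\in X\setminus P_T$, and take $(\alpha,\beta)$ as in (1). Since $p,q\in P\cap T$, we have
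$$\alpha p<\alpha x\le\beta\quad\text{and}\quad\alpha q<\alpha x\le\beta,$$
and therefore $\beta=\alpha v$. The vectors $v-q$ and $p-v$ are positive multiples of $(1,G)$ and $(1,\sigma)$, respectively, where $0<\sigma<G$. Thus $\alpha_1+G\alpha_2>0>\alpha_1+\sigma\alpha_2$, which implies $\alpha_2>0>\alpha_1$. After scaling, $\alpha=\pi_t$ for some $t>0$.

If $t\ge B+1$, then $\pi_t(p-x)\ge x_1-(B+1)x_2>0$, a contradiction. So $t<B+1$, and the definition of $X$ gives $\pi_tx\le-\frac12$. From $-t=\pi_tq<\pi_tx$ we obtain $t>\frac12$, and hence $\beta=\omega(t-\omega)>0$. By (1),
$$\pi_tz\notin[-\tfrac12,0]\qquad\text{for all }z\in T.\tag{6}$$

Applying (6) to $(1,1)$ shows that $t>1$. Write $t=d+f$ with $d\in\{1,\dots,B\}$ and $0\le f<1$. The point $(d,1)\in T$ has value $f>\pi_tx$, so by (1) its value exceeds $\beta$. This means that $t>t_d$.

By (F1), the points $(1+kd,k)$ for $k=0,\dots,n_d$ belong to $T$, and their values are $kf-1$. For $k=1$, (6) gives $f<\frac12$. A progression that starts at $-1$ and has step less than $\frac12$ cannot jump over $[-\frac12,0]$. Hence $n_df-1<-\frac12<\beta$, and (1) implies $n_df-1<\pi_tx$. That is,
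$$tx_2-x_1-n_d(t-d)+1>0.$$
The left-hand side is decreasing in $t$, because $x_2<1\le n_d$. It is therefore also positive at $t_d<t$, and $x$ violates (5). ∎

An affine change of coordinates reveals the arithmetic in (5). Let $\rho_N(d)\in\{0,\dots,d-1\}$ be the remainder of $-N$ modulo $d$, so that $\rho_N(d)=(n_d+1)d-N$. Define the affine bijection
$$x(a,b):=\Big(1-\frac{N+b+\omega^2(a-1)}{4N-1},\ \ \omega(a-1)\Big).$$

**Theorem 3.1.** *Let $a,b\in\frac12\mathbb Z$ satisfy*
$$(|a|+1)(B+1)+|b|\le N/2.\tag{7}$$
*Then $x(a,b)\in X$, and $x(a,b)\in P_T$ if and only if $ad+b<\rho_N(d)$ for all $d\in\{1,\dots,B\}$.*

*Proof.* Let $x=x(a,b)$. By (7), we have $(B+1)|x_2|\le\frac18$ and $|b+\omega^2(a-1)|\le N/2-1$. The second bound gives $\frac58\le x_1\le1$, so $x\in X$.

Move the constant $-1$ in (5) to the left-hand side and multiply by $4N-1=(1-\omega)/\omega$. This yields $(a-1)d+N+b\le n_d(d-\omega)$, or equivalently
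$$ad+b\le\rho_N(d)-\omega n_d.\tag{8}$$
Since $0<\omega n_d<\frac14$ and $ad+b\in\frac12\mathbb Z$, inequality (8) holds exactly when $ad+b<\rho_N(d)$. The result follows from Lemmas 2 and 3. ∎

### 3.2 Exponentially many edges

By Theorem 3.1, part of $P_T$ corresponds to the lines passing below the graph of $\rho_N$. We obtain many edges by making this graph strictly convex over a long range.

**Theorem 3.2.** *Let $k\ge2$, $D=6k^3$, $N=D^3$ and $B=D+k$. Then $P(N,B)_T$ has at least $k$ edges for every $N$-frame $T$.*

*Proof.* For $0\le i\le k$, we have $-D^3\equiv i^3\pmod{D+i}$ and $i^3<D$, so $\rho_N(D+i)=i^3$. For $j=1,\dots,k$, let
$$a_j:=3j^2,\qquad b_j:=-3j^2D-2j^3.$$
The left-hand side of (7) is at most $12k^2D\le N/2$ for these pairs, and hence also for their midpoints.

Consider the slack $\rho_N(d)-a_jd-b_j$. It is positive for $d<D$, because $a_jd+b_j<0$ there. For $d=D+i$ with $0\le i\le k$, it equals
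$$i^3-3j^2i+2j^3=(i-j)^2(i+2j).$$
So the slack is zero at $d=D+j$ and positive at every other $d\in\{1,\dots,B\}$.

By Theorem 3.1, none of the $k$ points $x(a_j,b_j)$ lies in $P_T$, but the midpoint of any two of them does. A valid inequality for $P_T$ therefore cuts off at most one of these points. Finally, $P_T$ is a polygon by [7], and it is two-dimensional because it contains $p$, $q$ and $(1,0)$. Hence it has at least $k$ edges. ∎

### 3.3 Hardness of membership and optimization

We next choose $N$ so that the graph of $\rho_N$ dips at the solutions of a quadratic congruence.

**Theorem 3.3** (Manders and Adleman [15]; see [10, Problem AN1]). *Given integers $0\le r<m$ and $c\ge1$, it is NP-complete to decide whether $i^2\equiv r\pmod m$ for some integer $i$ with $1\le i\le c$.*

**Theorem 3.4.** *Given $r,m,c$ as above, one can compute in polynomial time integers $N,B$ and a rational point $\bar x\in X$ with the following property. For every $N$-frame $T$, the congruence has a solution in $\{1,\dots,c\}$ if and only if $\bar x\notin P(N,B)_T$.*

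*Proof.* Let
$$K:=6c^3,\qquad D:=mK,\qquad N:=K(D^2-r),\qquad B:=D+c,$$
and let $\bar x:=x(a,b)$, where $a:=c^2+1$ and $b:=-aD-1$. The left-hand side of (7) is at most $9c^2D$, whereas $N\ge KD^2/2\ge18c^6D$. So (7) holds, and $3\le B<N$.

For $d\le D$, we have $ad+b<0\le\rho_N(d)$. Now let $d=D+i$ with $1\le i\le c$, so that $ad+b=c^2i+i-1$. Write
$$i^2-r=my-s\qquad\text{with integers }0\le s<m\text{ and }0\le y\le c^2.$$
Since $D\equiv-i\pmod d$, we obtain
$$-N\equiv-K(i^2-r)=-Dy+Ks\equiv iy+Ks\pmod d.$$
Moreover, $0\le iy+Ks\le c^3+D-K<d$. Hence $\rho_N(d)=iy+Ks$.

If $i$ solves the congruence, then $s=0$ and $\rho_N(d)\le c^2i\le ad+b$. Otherwise $s\ge1$, and $\rho_N(d)\ge K>ad+b$. Theorem 3.1 completes the proof. ∎

**Lemma 4.** *For rational $\bar x\in X$, one can decide whether $\bar x\in P_T$ by maximizing $O(\log B)$ linear functions over $P_T$.*

*Proof.* Write $\bar x=x(\bar a,\bar b)$, and let $\varphi(d):=\max\{ad+b:\ x(a,b)\in P_T\}$. The function $\varphi$ is convex, and each of its values is found by one linear maximization over $P_T$.

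If $\bar x\in P_T$, then $\varphi(d)-\bar ad-\bar b\ge0$ for all $d$. If $\bar x\notin P_T$, then by Lemma 3 it violates the valid inequality (8) for some $d\in\{1,\dots,B\}$, and $\varphi(d)-\bar ad-\bar b<0$ for this $d$. So it suffices to minimize a convex function over $\{1,\dots,B\}$, which can be done by binary search on consecutive differences. ∎

## 4 Integer points in a general polyhedron

In this section, we show that every $S$ with $\kappa(S)\ge2$ inherits the examples of Section 3. Finding a copy of a frame inside $S$ is not enough, because the other points of $S$ might block our cuts. We also need to map these other points into the frame.

**Definition 2.** A set $T\subseteq\mathbb Z^k$ is a *retract* of $S\subseteq\mathbb Z^n$ if there are affine maps $\phi:\mathbb R^k\to\mathbb R^n$ and $\psi:\mathbb R^n\to\mathbb R^k$ with integer coefficients such that $\psi\circ\phi$ is the identity, $\phi(T)\subseteq S$, and $\psi(S)\subseteq T$.

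Unimodular images are retracts, and a retract of a retract is again a retract. The next lemma extends the unimodular mapping lemma of [6].

**Lemma 5.** *In this situation, every rational polyhedron $P\subseteq\operatorname{conv}(T)$ satisfies $\phi(P)\subseteq\operatorname{conv}(S)$ and $\phi(P)_S=\phi(P_T)$.*

*Proof.* The inclusion is immediate, and both sides of the equality lie in $\phi(P)$. Let $x\in P$. Adding a constant to a certificate does not affect (1), so we may use affine functions as certificates. If $\alpha$ certifies $\phi(x)\notin\phi(P)_S$, then $\alpha\circ\phi$ certifies $x\notin P_T$, since $\phi(T)\subseteq S$. If $\alpha$ certifies $x\notin P_T$, then $\alpha\circ\psi$ certifies $\phi(x)\notin\phi(P)_S$, since $\psi(S)\subseteq T$ and $\psi\circ\phi$ is the identity. ∎

**Lemma 6.** *If $\kappa(S)\ge2$, then $S$ has a retract $E\cap\mathbb Z^2$, where $E\subseteq\mathbb R^2$ is an integral polyhedron whose recession cone is pointed and two-dimensional.*

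*Proof.* After a unimodular transformation, $S=S_1\times\mathbb Z^l$ with $\operatorname{conv}(S_1)$ pointed. As $S_1$ is a retract of $S$, we may assume that $Q:=\operatorname{conv}(S)$ is pointed. Its recession cone $C$ has dimension at least two, so it has a two-dimensional face $C'$.

The vectors $c$ that vanish on $C'$ and are negative on $C\setminus C'$ form a nonempty relatively open subset of $(\operatorname{span}C')^\perp$. Choose an integral $c$ in this set such that $cu\ne cu'$ whenever $u,u'$ are vertices of $Q$ with $u-u'\notin\operatorname{span}C'$. The face $E$ of $Q$ on which $c$ attains its maximum $c_0$ is then two-dimensional, with recession cone $C'$. Since $E$ has an integral vertex, we may assume that its affine hull is $\mathbb R^2\times\{\mathbf 0\}$, which we identify with $\mathbb R^2$.

Let $\phi$ be the inclusion of this plane. Take an integer vector $r$ in the interior of $C'\subseteq\mathbb R^2$, and let
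$$\psi(z):=(z_1,z_2)+M(c_0-cz)\,r$$
for a positive integer $M$. Then $\psi\circ\phi$ is the identity. For large $M$, the map $\psi$ sends every vertex of $Q$ into $E$, and its linear part sends every extreme ray of $C$ into $C'$. Indeed, the vertices and rays of $E$ are fixed, and each of the others is projected and then moved far in the direction $r$. Hence $\psi(Q)\subseteq E$ and $\psi(S)\subseteq E\cap\mathbb Z^2$. Also $\phi(E\cap\mathbb Z^2)\subseteq Q\cap\mathbb Z^n=S$. ∎

**Lemma 7.** *Fix $E$ as in Lemma 6. Given $N\ge4$, one can compute in polynomial time a unimodular transformation $\tau$ of size $O(\log N)$ such that $\tau^{-1}(E\cap\mathbb Z^2)$ is an $N$-frame.*

*Proof.* Let $s_i(y):=\ell_iy-c_i\ge0$, for $i=1,2$, define the two unbounded edges of $E$. Here $\ell_1,\ell_2$ are linearly independent primitive integer vectors and $c_1,c_2\in\mathbb Z$. Fix a lattice basis $u,w$ such that $\mu_1:=-\ell_1w$ and $\mu_2:=\ell_2w$ are positive. Fix an integer $\Gamma$ that is at least $\mu_1$, $\mu_2$, $|\ell_1u|$, $|\ell_2u|$ and $|\det(\ell_1,\ell_2)|$. The set $\{s_1\ge0,\ s_2\ge0\}\setminus E$ is bounded, so we may also assume that
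$$\{s_1\ge0,\ s_2\ge\Gamma\}\subseteq E\subseteq\{s_1\ge0,\ s_2\ge0\}.\tag{9}$$

Given $N$, let $e:=u-\Gamma(G+1)w$. Then $A_1:=\ell_1e$ and $A_2:=-\ell_2e$ are both at least $\Gamma G$. The values of $s_2$ at the integer points of the line $s_1=-1$ form a progression with step $|\det(\ell_1,\ell_2)|$. So we can compute an integer point $o$ with $s_1(o)=-1$ and $s_2(o)=A_2(N+\frac12)+\delta$, where $|\delta|\le\Gamma$. The map $\tau(z):=o+z_1e+z_2w$ is unimodular, has size $O(\log N)$, and satisfies
$$s_1(\tau(z))=A_1z_1-\mu_1z_2-1,\qquad s_2(\tau(z))=A_2\big(N+\tfrac12-z_1\big)+\mu_2z_2+\delta.$$

Each point $z$ listed in (F1) has $s_1(\tau(z))\ge0$ and $s_2(\tau(z))\ge A_2/2-2\Gamma\ge\Gamma$. So (F1) follows from (9).

For (F2), let $z$ be an integer point with $|z_2|\le|z_1|$. If $z_1\le0$, then $s_1(\tau(z))\le-(A_1-\Gamma)|z_1|-1<0$. If $z_1\ge N+1$, then $s_2(\tau(z))\le-A_2/2+\Gamma(N+2)<0$. In both cases $\tau(z)\notin E$. ∎

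## 5 Certificates of polynomial size

It remains to show that membership is in coNP. For this we give a quantitative version of the multiplier reduction in [6, 7]. We use Dirichlet's theorem [19, Section 6.3]: for at most $n$ reals $\xi_i$ and $0<\varepsilon<1$, there are integers $y_i$ and $1\le s\le\varepsilon^{-n}$ with $|s\xi_i-y_i|\le\varepsilon$ for all $i$.

**Theorem 5.1.** *For fixed $S$, every rational $x\in P\setminus P_S$ has a certificate whose size is polynomial in the sizes of $P$ and $x$.*

*Proof.* Let $\alpha$ be a certificate. It attains its maximum over $P$ at a point $v$ of polynomial size. The normal cone $C_0$ of $P$ at $v$ is described by inequalities of polynomial size, and $\gamma x\le\gamma v$ for all $\gamma\in C_0$. Call a rational $\gamma\in C_0$ *good* if no $z\in S$ satisfies $\gamma x\le\gamma z\le\gamma v$. Good vectors are certificates. By Lemma 1(ii), it suffices to find a feasible system whose inequalities have polynomial size and whose rational solutions are all good. We use the decomposition (2).

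If $\alpha$ takes both signs on $\mathcal M$, scale it so that $\alpha(\mathcal M)=\mathbb Z$. A suitable system consists of $\gamma\in C_0$, the conditions $\gamma r^j\in\mathbb Z$ for all $j$, and
$$\gamma f+k_f<\gamma x,\qquad\gamma f+k_f+1>\gamma v,\qquad k_f\in\mathbb Z\qquad(f\in F).$$

If $\alpha$ vanishes on $\mathcal M$, require that $\gamma\in C_0$ and $\gamma r^j=0$ for all $j$. For each $f\in F$, add whichever of $\gamma f<\gamma x$ and $\gamma f>\gamma v$ holds for $\alpha$.

In the remaining case, we may assume that $\alpha r^j\ge0$ for all $j$. Indeed, the problem of finding a good vector is symmetric under $(\alpha,C_0,x,v)\mapsto(-\alpha,-C_0,v,x)$, and both $x$ and $v$ lie in $\operatorname{conv}(S)$. Let $I:=\{j:\alpha r^j>0\}$. After scaling and relabeling, $\alpha r^j\ge\alpha r^1=1$ for all $j\in I$. Then $\alpha$ lies in the cone
$$C:=\{\gamma\in C_0:\ \gamma r^j\ge\gamma r^1\ge0\text{ for }j\in I,\ \ \gamma r^j=0\text{ for }j\notin I\}.$$
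By Carathéodory's theorem, $\alpha=\sum_{i=1}^n\lambda_ig^i$ with rational $\lambda\ge0$ and integer vectors $g^i\in C$ of polynomial size. We scale the $g^i$ so that $g^ix$ and $g^iv$ are integers. Let $\Gamma:=1+\max\{|g^i(f-v)|:\ i\le n,\ f\in F\}$, and define
$$M_1:=1,\qquad M_{i+1}:=(8n\Gamma M_i)^{n+1}\quad(i=1,\dots,n).$$
As $n$ is fixed, $M_{n+1}$ has polynomial size.

**Claim.** *If $\max_i\lambda_i>M_{n+1}$, then there is a nonzero $y\in\mathbb Z^n_+$ with $y\le\lambda$ such that $\alpha':=\alpha-\sum_iy_ig^i$ is good and $\alpha'r^1=1$.*

*Proof of Claim.* Assume that $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}:=0$. Let $\ell\ge1$ be the smallest index with $\lambda_{\ell+1}<\lambda_1/M_{\ell+1}$, so that $\lambda_i\ge\lambda_1/M_\ell$ for $i\le\ell$. Apply Dirichlet's theorem to the numbers $\lambda_i/\lambda_1$, $i\le\ell$, with $\varepsilon:=1/(8n\Gamma M_\ell)$. This gives $s$ and $y_1,\dots,y_\ell$. Put $y_i:=0$ for $i>\ell$, and let $\Lambda:=\lambda_1/s$. Since $M_{\ell+1}=\varepsilon^{-(n+1)}$, we have $\Lambda>1/\varepsilon\ge8$. Writing $\lambda_i=\Lambda(y_i+e_i)$, we obtain
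$$|e_i|\le\varepsilon\ \text{ and }\ \frac{s}{2M_\ell}\le y_i\le s\quad(i\le\ell),\qquad\qquad0\le e_i\le\varepsilon\quad(i>\ell).$$
In particular, $\lambda_i>y_i\ge1$ for $i\le\ell$, and so $\alpha'\in C$.

Since $x\in\operatorname{conv}(S)$, some $z\in S$ satisfies $\alpha z\le\alpha x$. The values of $\alpha$ on $z+\mathbb Z_+r^1$ avoid $[\alpha x,\alpha v]$, so $\alpha(v-x)<1$. The numbers $g^i(v-x)$ and $g^ir^1$ are nonnegative integers, and $\alpha r^1=1$. Hence both numbers vanish whenever $\lambda_i>1$. Consequently, $\alpha'r^1=1$ and $\alpha'(v-x)=\alpha(v-x)$.

Suppose that some $z\in S$ satisfies $\alpha'x\le\alpha'z\le\alpha'v$. The numbers $u_i:=g^i(z-v)$ are integers with $u_i\ge-\Gamma$. Let $k:=\sum_iy_iu_i$.

If $k\le0$, then $z':=z-kr^1$ belongs to $S$ and satisfies $\alpha(z'-v)=\alpha'(z-v)$. Thus $\alpha x\le\alpha z'\le\alpha v$, although $\alpha$ is good.

If $k\ge1$, then $\sum_{i\le\ell}y_i|u_i|\le k+2ns\Gamma$, which gives $\sum_{i\le\ell}|u_i|\le6n\Gamma M_\ell k$. Therefore
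$$\sum_ie_iu_i\ge-\varepsilon(6n\Gamma M_\ell k+n\Gamma)\ge-\tfrac78k.$$
It follows that $\alpha'(z-v)=\Lambda\big(k+\sum_ie_iu_i\big)-k\ge\Lambda k/8-k>0$, again a contradiction. This proves the claim.

Each application of the claim lowers $\sum_i\lambda_i$ by at least one and leaves the $g^i$ unchanged. So we may assume that $\lambda_i\le M_{n+1}$ for all $i$. Then $\alpha(f-v)\ge-\Omega$ for all $f\in F$, where $\Omega:=n\Gamma M_{n+1}$. Let
$$S^*:=\Big\{f+\sum_{j\in I}m_jr^j:\ f\in F,\ m_j\in\{0,\dots,\Omega\}\Big\}.$$
Require that $\gamma\in C$, $\gamma r^1=1$, and $\gamma(f-v)\ge-\Omega$ for $f\in F$. For each $z\in S^*$, add whichever of $\gamma z<\gamma x$ and $\gamma z>\gamma v$ holds for $\alpha$. These inequalities have polynomial size, and $\alpha$ satisfies them.

Let $\gamma$ be any rational solution, and let $z=f+\sum_jm_jr^j\in S$. If $m_j>\Omega$ for some $j\in I$, then $\gamma z>\gamma v$. Otherwise, $\gamma z$ equals the value of $\gamma$ at a point of $S^*$. Hence $\gamma$ is good. ∎

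We can now assemble the main result.

**Proof of Theorem 1.1.** Part (a) is Theorem 2.2. For part (b), note that a certificate can be verified in polynomial time: compute $\beta$ by linear programming, and check (1) with Lenstra's algorithm [14]. By Theorem 5.1, the membership problem is in coNP.

Suppose that $\kappa(S)\ge2$. By Lemmas 6 and 7, for each $N\ge4$ some $N$-frame $T$ is a retract of $S$, through an injective map $\phi$ of size $O(\log N)$ that is computable in polynomial time. By Lemma 5, the triangle $\phi(P(N,B))$ lies in $\operatorname{conv}(S)$, and its $S$-CG closure is $\phi(P(N,B)_T)$. Theorems 3.3 and 3.4 now give coNP-hardness, Lemma 4 gives the statement on optimization, and Theorem 3.2 gives the bound on the number of edges. ∎

## 6 Conclusion

Theorem 1.1 covers every fixed set $S$ in the polyhedrality theorem of [7]. It also extends to the mixed-integer sets $S\subseteq\mathbb Z^n\times\mathbb R^l$ considered there. By [7, Section 5], the closure then equals $P\cap(Q_T\times\mathbb R^l)$, where $Q$ and $T$ are the projections of $P$ and $S$ onto the integer variables. Projections are computable in polynomial time in fixed dimension, and a triangle in $\operatorname{conv}(T)$ can be lifted to $\operatorname{conv}(S)$ vertex by vertex. So the same dichotomy holds in terms of $\kappa(T)$.

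In part (a), fixing only the dimension would not suffice. The preimage under (3) of the box $\{0,\dots,GN\}\times\{0,\dots,N\}$ is also an $N$-frame. Hence membership is coNP-hard for two bounded integer variables whose bounds are part of the input.

Our reduction concerns a specified point. It leaves open whether one can decide in polynomial time, for fixed $S$ with $\kappa(S)\ge2$, whether $P_S=P'$ or whether $P_S=P_I$.
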